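# The price of generality: How large must a general-purpose cartridge be?

Claude

*Autonomous unpublished manuscript*

## Abstract

A cartridge is a small KV cache, trained once on a corpus and reused for queries that are unknown at training time. Suppose that no workload on the corpus is hard: for *every* query distribution, some cartridge with $p$ slots answers 99% of the queries. How large must one cartridge be to serve all of them, or merely to reach 99.1%? We answer this question for one layer of softmax attention on associative recall. In the worst case, the best error of a single head is a staircase. It stays at 1% until the head has nearly $p^3$ slots, stays at 0.03% until nearly $p^5$ slots, and so on, each level being the error of a majority vote. For answering every query on a corpus of $n$ facts, there is a threshold at $\Theta(\log n)$ heads. Above it, $p$ slots per head always suffice. Below it, $n^{1-\eta}$ slots can be necessary even though $p\le n^{\eta}$. These lower bounds hold for nearly orthogonal corpus keys and arbitrary real cartridge keys. A second construction separates $O(\log n)$ slots from $n^{1-\eta}$ slots for a single head, with no restriction on norms or precision.

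## 1 Introduction

A long document that many people consult can be compressed once and served many times. Eyuboglu et al. [1] do this by training a short KV cache, called a cartridge, in front of a frozen model. The first property they require is *generality*: one cartridge should handle every kind of query, so that nobody has to train a separate one for each workload.

Generality may be expensive simply because some workload is hard. We ask about the remaining case. **If every workload has a small cartridge, is there a small cartridge for all of them?**

The natural guess is yes. Boosting combines a few specialists into an accurate majority vote [2, 3]. For adapters whose outputs add, such as the hidden units of an MLP, a vote among $k$ specialists costs $k$ times the memory. The slots of a KV cache, however, share one softmax. Concatenation weights each specialist by its attention mass, so the specialists do not get equal votes. The direct way to equalize them uses one slot per *tuple* of their slots, which multiplies their sizes.

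We show that this multiplication is unavoidable, however the cartridge is trained.

| Fraction of queries missed | Slots in one head, worst case | Slots that suffice with more heads |
|---|---|---|
| 1% | $p$ | $p$ |
| any fixed target from 0.03% to 0.99% | $\tilde\Theta(p^3)$ | $3p$ |
| any fixed target from 0.001% to 0.029% | $\tilde\Theta(p^5)$ | $5p$ |
| none of $n$, with $p\approx n^\eta$ | at least $n^{1-\eta}$ | $O(p\log n)$ |

*Table 1: **The price of generality** when every workload has a 99% accurate specialist with $p$ slots.*

**Results.** **First**, we determine the optimal tradeoff between size and error, including the exact error at each step (Section 4.1). **Second**, we show that $\Theta(\log n)$ heads are necessary and sufficient to make generality cheap (Section 4.2). **Third**, we give an exponential separation that survives unbounded values and exact arithmetic (Section 4.3).

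## 2 Preliminaries

We review earlier work (Section 2.1), state the recall problem (Section 2.2), and define the cartridges we study (Section 2.3).

### 2.1 Related work

**Trained KV caches.** The theory in [1] compares update rules for a linear memory on multi-query associative recall (MQAR) [4]. We keep that task and study the softmax cache itself. Zweiger et al. [5] stress the role of attention mass under concatenation. Hardalov et al. [6] observe that independently trained cartridges interfere when loaded together.

**Query-aware and query-agnostic compression.** The closest question is that of Haverbeck et al. [7], who determine the minimax risk of compression with and without knowledge of the query distribution. Their separation uses contexts of $2K$ tokens, a budget of $K$ slots, and a selected family of distributions. In our corpora *all* distributions are easy, and the gap in size is an arbitrary power or exponential.

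**The number of heads.** Usami et al. [8] show that exactly fusing several heads into one can require exponentially many slots. Yu et al. [9] show that too few heads can force a large feed-forward block. Our Theorems 2 and 3 need only the sign of one scalar output on a finite corpus. They locate the optimal average error and the threshold on the head count.

**Boosting and complexity.** Our upper bound is the minimax form of boosting [3], combined with the standard product of softmax distributions. The binomial error bound, and the use of independent noisy voters to show its optimality, are due to Freund [2]. His lower bound limits the *number of weak hypotheses* that a booster obtains. A cartridge is trained on the whole corpus and need not be assembled from specialists, so its size needs a different argument.

Counting convex cells goes back to Dobkin and Lipton [10]. Hard attention is related to nearest-neighbor complexity, where lower bounds are available through sign-rank [11], and approximate majorities can have large sign-rank [12]. The sign-rank of a matrix with $n$ entries is at most $\sqrt n$, which is too small for the bounds we prove.

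### 2.2 Problem setup

A *corpus* consists of $n$ distinct unit vectors $q$, each with a value $v(q)\in\{-1,1\}$. As in MQAR, these vectors serve as both keys and queries. Following [1], the keys are *$\alpha$-JL* if $|\langle q,q'\rangle|\le\alpha$ for distinct keys. A *workload* is a probability distribution on the queries.

> **Example: A shared knowledge base.** Many teams query one collection of records, each with its own workload. Any team, and any mixture of teams, can be served to 99% accuracy by a small cartridge. The operator wants to deploy a single cartridge that leaves out as few of them as possible.

### 2.3 Cartridges and specialists

An *$(H,P)$-cartridge* has $H$ heads with $P\ge2$ slots each. A slot holds an arbitrary real key vector $z_{hj}$ and a value $u_{hj}\in[-1,1]$. The output is

$$A(q)=\sum_{h=1}^H\frac{\sum_{j=1}^P e^{\langle z_{hj},q\rangle}u_{hj}}{\sum_{j=1}^P e^{\langle z_{hj},q\rangle}}.$$

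Temperatures and head-specific linear query projections are absorbed into the keys. The cartridge *answers $q$ with margin $\gamma$* if $v(q)A(q)\ge\gamma$, and *misses* $q$ otherwise. Allowing values of magnitude $B$ is equivalent to dividing $\gamma$ by $B$.

**Definition 1.** A *specialist* is a one-head cartridge with values $\pm1$. It *retrieves* $q$ if every slot with the highest score on $q$ has value $v(q)$. A corpus is *$(p,\epsilon)$-specializable* if, for every workload, some $p$-slot specialist retrieves a query from that workload with probability at least $1-\epsilon$.

Throughout, $0<\epsilon<1/2$. The error of a majority of $k$ independent voters is

$$\beta_k(\epsilon)=\Pr[\mathrm{Bin}(k,\epsilon)>k/2]+\tfrac12\Pr[\mathrm{Bin}(k,\epsilon)=k/2].$$

We use the standard facts that $\epsilon^k\le\beta_k(\epsilon)\le(4\epsilon(1-\epsilon))^{k/2}$, and that $\beta_{k+1}=\beta_k$ for odd $k$.

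## 3 Voting: A recipe for general-purpose cartridges

The baseline draws specialists at random and places several in each head.

**Theorem 1.** *Let a corpus be $(p,\epsilon)$-specializable and let $k=Hj$ be odd. There is a random $(H,p^j)$-cartridge that answers each query with margin $1/(2k)$ with probability at least $1-\beta_k(\epsilon)$.*

*Consequently, for each workload some such cartridge has error at most $\beta_k(\epsilon)$. If $\beta_k(\epsilon)<1/n$, some such cartridge answers every query.*

*Proof.* There are finitely many sets of queries that a specialist can retrieve. The minimax theorem therefore gives a distribution over specialists that retrieves each query with probability at least $1-\epsilon$. Draw $k$ specialists independently, scale their keys by $\Lambda$, and assign $j$ to each head.

Give the head one slot per tuple of slots from its $j$ specialists, with the sum of their keys and the mean of their values. Its softmax factorizes, so it outputs the mean of the specialists' outputs.

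As $\Lambda\to\infty$, the output of a specialist that retrieves $q$ tends to $v(q)$. All other outputs lie in $[-1,1]$. For large $\Lambda$, every query retrieved by a majority is therefore answered with margin $1/(2j)\ge1/(2k)$. The two consequences follow by averaging and by a union bound. ∎

The case $k=1$ says that error $\epsilon$ is available in expectation without knowing the workload. The cost lies in reducing the share of queries left out.

## 4 Results

We show that voting is essentially optimal. The proofs are in Appendix A.

### 4.1 The optimal tradeoff is a staircase

**Theorem 2.** *Fix $\epsilon$, an odd integer $k$, and $\alpha,\sigma\in(0,1)$. There is $c>0$ such that the following holds for every sufficiently large even $p$ and every $\gamma\in(0,1)$.*

*Some $(p,\epsilon)$-specializable corpus has $n=p^{k+2}$ keys, which are $\alpha$-JL in dimension $O(\log n)$, such that every $(H,P)$-cartridge with*

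$$P^H\le \frac{c\,n}{\log^{6(k+2)}(p/\gamma)}$$

*misses at least a fraction $\beta_k(\epsilon)-\sigma$ of the queries at margin $\gamma$.*

By Theorems 1 and 2, the optimal worst-case error of one head tends to $\beta_k(\epsilon)$ throughout the range from $p^k$ to $p^{k+2}/\mathrm{polylog}(p)$ slots. Likewise, the optimal worst-case error of $H$ heads with $p^j$ slots tends to $\beta_{Hj}(\epsilon)$ when $Hj$ is odd. The exponents are unchanged for margins as small as $\exp(-p^{o(1)})$.

For $k=1$, every workload is served to accuracy $1-\epsilon$ by $n^{1/3}$ slots. Yet any fixed improvement on the uniform workload requires a head with $n/\mathrm{polylog}(n)$ slots. In particular, concatenating $p^{1.99}$ specialists and retraining them jointly does not help.

### 4.2 Logarithmically many heads are necessary and sufficient

**Theorem 3.** *Fix $\epsilon$ and $\alpha,\eta\in(0,1)$. There are $C,c>0$ such that the following hold for all large $n$.*

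1. *Every $(p,\epsilon)$-specializable corpus of $n$ facts has a cartridge with at most $C\log n$ heads, of $p$ slots each, that answers every query with margin $1/(2C\log n)$.*
2. *Some corpus of $n$ facts, with $\alpha$-JL keys in dimension $O(\log n)$, is $(p,\epsilon)$-specializable with $p\le n^\eta$ and has the following property. Every cartridge with $H\le c\log n$ heads that answers all queries with margin $\exp(-n^c)$ has $HP>n^{1-\eta}$.*

Changing the number of heads by a constant factor can therefore change the required number of slots from $n^{1-\eta}$ to $O(n^\eta\log n)$.

### 4.3 Removing the bound on values

One might hope to escape these bounds with huge values that nearly cancel. For a single head that must approximate the output of the full cache, this does not help. In this subsection, keys and queries are different vectors and need not have unit norm.

**Theorem 4.** *Fix $\epsilon$ and $\eta\in(0,1)$. For infinitely many $n$ there are a one-head cache of $n$ tokens in dimension $O(\log n)$, a query set $Q$, and labels $v:Q\to\{-1,1\}$ with these properties.*

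1. *The full cache outputs $v(q)$ to within $1/n$ on all of $Q$.*
2. *For every workload on $Q$, some specialist with $O(\log n)$ slots retrieves with probability at least $1-\epsilon$.*
3. *Every head with arbitrary real keys and values that outputs $v(q)$ to within $1/2$ on all of $Q$ has at least $n^{1-\eta}$ slots.*

## 5 Discussion and conclusion

Small cartridges for every workload do not imply a small general-purpose cartridge. Specialists cost additively across heads and multiplicatively within a head. This gives a representational reason to train all heads against the final output, as [1] does, since it lets several heads vote on one fact.

The results have limits. They concern one attention layer and worst-case corpora, and they do not describe what gradient descent finds. Theorem 1 assumes specialists that answer from their top slot. Theorems 2 and 3 require a positive margin and use slots without additive biases, as in [1]. Theorem 4 has neither restriction, but it uses oppositely labeled queries at distance $1/\mathrm{poly}(n)$. The price of generality for deeper models remains open.

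## A Theoretical analysis: Lower bounds for general-purpose cartridges

Each key in our construction carries $D$ noisy copies of its value, which we call cues. Reading one cue takes $p$ slots. We show that a cartridge can read a cue only where its cells are narrow in that coordinate. A volume count then limits how many cues it can read at once.

### A.1 Notation

In Sections A.2–A.5, $C$ denotes an absolute constant that may change between occurrences. Let $p$ be even and $D\le\min(p,d)$. Give $\Omega=[-1,1]^d$ the uniform probability measure, written $|X|$, and put

$$r(x)=\sqrt{1+\|x\|^2},\qquad q(x)=(x,1)/r(x).$$

Cut $[-1,1]$ into $p$ equal intervals, grouped into $p/2$ neighboring pairs. A *cue* is a function equal to $1$ on one interval of each pair and $-1$ on the other. Given cues $g_1,\dots,g_D$ and $S\subseteq[D]$, write $g_S(x)=\prod_{i\in S}g_i(x_i)$. Then $\int_\Omega g_S=0$ for nonempty $S$.

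### A.2 Cues that cancel on every segment

**Lemma 1.** *There are cues with the following property. Let $x(s)$, $s\in[0,1]$, be an affinely parameterized segment in $\Omega$. Let $i\in S\subseteq[D]$ and $w=|x_i(1)-x_i(0)|>0$. Then for every interval $J\subseteq[0,1]$,*

$$\Big|\int_J g_S(x(s))\,ds\Big|\le E(w):=C\sqrt{\frac{D\log p}{pw}}.$$

*Proof.* Choose the orientation of every pair in every cue independently and uniformly. Fix $i$ and $S$, and condition on all cues except $g_i$. The claim is trivial for $w<1/p$, so assume $w\ge1/p$.

Substituting $y=x_i(s)$ turns the integral into $w^{-1}\int g_i(y)h(y)\,dy$. Here $h$ is the indicator of an interval of length at most $w$, multiplied by the other cues in $S$ evaluated at affine functions of $y$.

We group all such functions $h$, over all segments, into classes. For each of the other cues, record the first and last of its intervals that are visited. Also record, to precision $1/(4Dp^2)$, its first and last boundary crossings and the endpoints of the support of $h$. There are at most $p^{CD}$ classes.

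The crossings of each cue are equally spaced, and there are at most $2Dp$ crossings and endpoints in total. Two functions in one class are therefore within $1/p$ in $L^1$. Fix a representative $h_0$ of each class, independently of $g_i$.

The integral $\int g_ih_0$ is a sum of independent signs. Their coefficients have magnitude at most $4/p$, and the magnitudes sum to at most $\|h_0\|_1$. Hoeffding's inequality gives

$$\Pr\Big[\Big|\int g_ih_0\Big|>u\sqrt{4\|h_0\|_1/p}\Big]\le2e^{-u^2/2}.$$

Take $u=C\sqrt{D\log p}$ and a union bound over classes, $i$ and $S$. For some choice of cues, none of these events occurs. Since $\|h_0\|_1\le w+1/p\le2w$, we obtain $|\int g_ih|\le u\sqrt{8w/p}+1/p$. Dividing by $w$ proves the lemma. ∎

We fix these cues from now on.

### A.3 A wide cell cannot read a cue

Fix a margin $\gamma\in(0,1)$ and a cartridge with $P^H\le R$. For $\mathbf j\in[P]^H$, let $z_{\mathbf j}=\sum_hz_{hj_h}$ and $u_{\mathbf j}=\sum_hu_{hj_h}$. Partition $\Omega$ according to the first tuple $\mathbf j^*$, in a fixed order, that maximizes $\langle z_{\mathbf j},(x,1)\rangle$. This gives at most $R$ convex *cells*.

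On the cell of $\mathbf j^*$, the affine functions $\ell_{\mathbf j}(x)=\langle z_{\mathbf j}-z_{\mathbf j^*},(x,1)\rangle$ are nonpositive, and

$$A(q(x))=\frac{N(x)}{\sum_{\mathbf j}e^{\ell_{\mathbf j}(x)/r(x)}},\qquad N(x)=\sum_{\mathbf j}u_{\mathbf j}e^{\ell_{\mathbf j}(x)/r(x)}.$$

Let $F(x)$ be $N(x)/\gamma$ clipped to $[-1,1]$. The denominator is at least $1$, so for $v=\pm1$,

$$vA(q(x))\ge\gamma\quad\Longrightarrow\quad F(x)=v.\tag{1}$$

For $\kappa\in(0,1/4)$ and a sufficiently large absolute constant $C_1$, put

$$t=\Big\lceil\log_2\frac{R^2}{\gamma\kappa}\Big\rceil,\qquad \Delta=\frac{C_1d^3t^2\log p}{\kappa^5p}.\tag{2}$$

A cell is *wide* in coordinate $i$ if its projection on that coordinate has length at least $\Delta$. Otherwise it is *narrow* there.

**Lemma 2.** *If a cell $X$ is wide in some coordinate $i\in S$, then $|\int_XFg_S|\le5\kappa|X|$. The same bound holds with $F$ replaced by $1$.*

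*Proof.* We may assume $|X|>0$ and replace $X$ by its closure.

**One chord.** Let $x(s)$, $s\in[0,1]$, be a chord of $X$ whose extent in coordinate $i$ is $w>0$. Put $\rho=\kappa/(8\sqrt d)$, fix $s_0\in[\kappa,1-\kappa]$, and consider complex $s$ with $|s-s_0|\le\rho$.

Each $\ell(s)=\ell_{\mathbf j}(x(s))$ is nonpositive at $s_0\pm\kappa$, so its slope has magnitude at most $|\ell(s_0)|/\kappa$. Hence $\ell(s)=\ell(s_0)(1+a)$ with $|a|\le1/8$. The chord has length at most $2\sqrt d$, so

$$1+\sum_jx_j(s)^2=r(x(s_0))^2(1+a')\quad\text{with }|a'|\le1/4.$$

Thus $r$ extends analytically to the disc, and $\ell/r$ has nonpositive real part there. It follows that $|N|\le HP^H\le R^2$ on the disc, whatever the norms of the keys.

By Cauchy's estimates, the Taylor polynomial of degree $t$ approximates $N$ within $R^22^{-t}\le\gamma\kappa$ when $|s-s_0|\le\rho/2$. Divide this polynomial by $\gamma$ and clip it to $[-1,1]$. On the real interval $|s-s_0|\le\rho/2$, the resulting function $\phi$ is within $\kappa$ of $F$ and has total variation at most $2t$. Lemma 1 and integration by parts bound the integral of $\phi g_S$ over any subinterval by $(2t+1)E(w)$.

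Split $[\kappa,1-\kappa]$ into at most $\lceil1/\rho\rceil$ intervals of length at most $\rho$. We obtain

$$\Big|\int_0^1F(x(s))g_S(x(s))\,ds\Big|\le3\kappa+\frac{Ct\sqrt d}{\kappa}E(w).\tag{3}$$

By (2), the right side is at most $4\kappa$ whenever $w\ge\kappa\Delta/d$.

**All chords.** Choose $y,y'\in X$ with $y_i'-y_i\ge\Delta$, and decompose $X$ into chords parallel to $y'-y$. Let $\tau=\kappa/d$. By convexity, every point of $(1-\tau)X+\tau y$ lies on a chord of extent at least $\tau\Delta$ in coordinate $i$. This set has measure $(1-\tau)^d|X|\ge(1-\kappa)|X|$.

By (3) and Fubini's theorem, chords of extent at least $\tau\Delta$ contribute at most $4\kappa|X|$. The others contribute at most $\kappa|X|$. For the function $1$, inequality (3) follows directly from Lemma 1, and the same argument applies. ∎

### A.4 No partition beats a majority vote

Fix $\epsilon'\in(0,1/2)$ and let $\theta=1-2\epsilon'$. Define a distribution $\nu$ on pairs $(x,v)$ by drawing $v$ uniformly from $\{-1,1\}$ and then $x$ with density $\prod_{i\le D}(1+\theta vg_i(x_i))$. Given $v$, the cues are independent, and each differs from $v$ with probability $\epsilon'$.

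**Lemma 3.** *If $1\le k\le D$ and $R\Delta^{k+1}\le\kappa$, then every cartridge with $P^H\le R$ satisfies*

$$\Pr_\nu[vA(q(x))<\gamma]\ge\beta_k(\epsilon')-6\cdot2^D\kappa.$$

*Proof.* The cells that are narrow in more than $k$ coordinates of $[D]$ have total measure at most $R\Delta^{k+1}\le\kappa$. Assign each of them an arbitrary $k$-set $I_X\subseteq[D]$. Assign every other cell a $k$-set $I_X\subseteq[D]$ containing all its narrow coordinates in $[D]$. For every $S\subseteq[D]$, Lemma 2 gives

$$\sum_{X:\,S\not\subseteq I_X}\Big|\int_XFg_S\Big|\le6\kappa,\qquad\sum_{X:\,S\not\subseteq I_X}\Big|\int_Xg_S\Big|\le6\kappa.\tag{4}$$

For $b\in\{-1,1\}^k$ let

$$\psi(b)=\tfrac12\Big(\prod_i(1+\theta b_i)-\prod_i(1-\theta b_i)\Big)=\sum_{|S|\text{ odd}}\theta^{|S|}\prod_{i\in S}b_i.$$

Write $\psi_X(x)$ for $\psi$ applied to the cues indexed by $I_X$. The first bound in (4) yields

$$\mathbb E_\nu[vF]=\sum_{S\subseteq[D],\ |S|\text{ odd}}\theta^{|S|}\int_\Omega Fg_S\le\sum_X\int_X|\psi_X|+6\cdot2^D\kappa.$$

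The sets $I_X$ vary from cell to cell, so the partition might appear able to favor cues that agree. Symmetry rules this out. Since $|\psi|$ is a symmetric function, its Fourier expansion has the form $\sum_Sc_{|S|}\prod_{i\in S}b_i$. Its mean $c_0$ is the total variation distance between the laws of $k$ cues under $v=1$ and $v=-1$. Thus $c_0=1-2\beta_k(\epsilon')$, and all $|c_j|\le1$. Therefore

$$\sum_X\int_X|\psi_X|=c_0+\sum_{S\subseteq[D],\ 1\le|S|\le k}c_{|S|}\sum_{X:\,S\subseteq I_X}\int_Xg_S.$$

Because $\int_\Omega g_S=0$, the second bound in (4) shows that each inner sum has magnitude at most $6\kappa$. Hence $\mathbb E_\nu[vF]\le1-2\beta_k(\epsilon')+12\cdot2^D\kappa$. By (1), the probability of a miss is at least $\mathbb E_\nu[1-vF]/2$. ∎

### A.5 From the distribution to a finite corpus

**Lemma 4.** *Each cartridge with $HP\le W$ can be assigned a function $\tilde A$, with $|\tilde A-A|\le\gamma/4$ everywhere, such that these functions have at most $(mW/\gamma)^{CWd}$ distinct restrictions to any $m\ge2$ queries in $\mathbb R^{d+1}$.*

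*Proof.* Let $\omega=\gamma/(40W)$. In a given head, let $G_j$ be the top score on the query minus the score of slot $j$. Round it down to the largest multiple $\tilde G_j$ of $\omega$ that is at most $\min\{G_j,\log(P/\omega)+\omega\}$. Then

$$e^{-G_j}\le e^{-\tilde G_j}\le e^\omega e^{-G_j}+\omega/P.$$

The weights $e^{-G_j}$ sum to at least $1$, so their sum grows by a factor of at most $1+3\omega$. The normalized weights move by at most $6\omega$ in $\ell^1$. Also round the values toward zero to multiples of $\omega$. The resulting output $\tilde A$ is within $7H\omega\le\gamma/4$ of $A$.

On $m$ fixed queries, the rounded gaps are determined by the signs of the quantities $\langle z_{hj'}-z_{hj},q\rangle-a\omega$, for integers $a$ with $0\le a\omega\le\log(P/\omega)+\omega$. These are $M\le(mW/\gamma)^C$ affine functions of at most $W(d+1)$ variables. They have at most $(2M+1)^{W(d+1)}$ sign patterns. There are at most $(2/\omega+1)^W$ choices of rounded values and $W^2$ choices of $(H,P)$. ∎

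We use the Vapnik–Chervonenkis inequality [13] in the following form. Suppose a class of events has at most $\Pi$ traces on any $2n$ points, and $n\xi^2\ge2$. Then, with probability at least $1-4\Pi e^{-n\xi^2/8}$, every event's frequency in $n$ independent draws is within $\xi$ of its probability.

**Lemma 5.** *Let $0<\epsilon'<\epsilon$, $\alpha,\gamma\in(0,1)$, $\xi\in(0,1/4)$, $1\le k\le D\le p$, and $n,R,W\ge2$. For a sufficiently large absolute constant $C_2$, put $d=\lceil C_2(D+\log n)/\alpha^2\rceil$ and $\kappa=2^{-D}\xi$. Define $\Delta$ by (2) with margin $\gamma/2$. Suppose that*

$$\text{(a) }e^{-2(\epsilon-\epsilon')^2D}\le\xi,\qquad\text{(b) }R\Delta^{k+1}\le\kappa,\qquad\text{(c) }n\xi^2\ge C_2Wd\log(nW/\gamma).$$

*Then there is a $(p,\epsilon)$-specializable corpus of $n$ $\alpha$-JL keys in $\mathbb R^{d+1}$ on which every cartridge with $P^H\le R$ and $HP\le W$ misses at least a fraction $\beta_k(\epsilon')-8\xi$ of the queries at margin $\gamma$.*

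*Proof.* Let $\nu'$ be $\nu$ conditioned on at most $\epsilon D$ cues differing from $v$. By Hoeffding's inequality and (a), the excluded event has probability at most $\xi$. Draw $n$ independent pairs $(x,v)$ from $\nu'$, and form the corpus of pairs $(q(x),v)$.

**Specialists.** Specialist $i$ has one slot for each interval midpoint $y$, with key $(2ye_i,-y^2)$ and value $g_i(y)$. That slot scores $(x_i^2-(x_i-y)^2)/r(x)$. Almost surely, the top slot is unique and has value $g_i(x_i)$. Each key is thus retrieved by at least $(1-\epsilon)D$ of the $D$ specialists. Averaging over $i$ shows that the corpus is $(p,\epsilon)$-specializable.

**Near orthogonality.** The last $d-D$ coordinates are independent and uniform, and $D+1\le\alpha d/10$. By Hoeffding's inequality and a union bound, with probability greater than $1/2$ they contribute at least $d/4$ to every squared norm and at most $\alpha d/10$ in magnitude to every pairwise inner product. On this event,

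$$|\langle q(x),q(x')\rangle|\le\frac{\alpha d/5}{d/4}<\alpha.$$

**Errors.** For the rounded functions of Lemma 4,

$$\{vA<\gamma/2\}\subseteq\{v\tilde A<3\gamma/4\}\subseteq\{vA<\gamma\}.$$

By Lemma 3 and (b), the first event has $\nu'$-probability at least $\beta_k(\epsilon')-7\xi$. By Lemma 4, (c) and the Vapnik–Chervonenkis inequality, with probability greater than $1/2$ all the middle events have sample frequency within $\xi$ of their probability. Some sample therefore has all three required properties. ∎

### A.6 Proofs of Theorems 2 and 3

Implied constants now depend on the fixed parameters of the theorem, but not on $c$.

*Proof of Theorem 2.* Choose $\epsilon'<\epsilon$ with $\beta_k(\epsilon')\ge\beta_k(\epsilon)-\sigma/2$. Let $\xi=\sigma/16$, and choose a constant $D\ge k+1$ satisfying (a). Put

$$L=\log(p/\gamma),\qquad n=p^{k+2},\qquad R=W=cn/L^{6(k+2)}.$$

If $R<2$, no cartridge qualifies, and a corpus with constant values suffices. Otherwise apply Lemma 5 with $k+1$ in place of $k$.

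Here $\kappa$ is constant and $d,t=O(L)$, so $\Delta=O(L^6/p)$. Thus $R\Delta^{k+2}=O(c)$ and $Wd\log(nW/\gamma)=O(cn)$. Conditions (b) and (c) hold for small $c$. Since $HP\le P^H$ for $P\ge2$, every cartridge with $P^H\le R$ misses a fraction at least $\beta_{k+1}(\epsilon')-8\xi\ge\beta_k(\epsilon)-\sigma$. ∎

*Proof of Theorem 3.* Part 1 is Theorem 1 with $j=1$ and an odd $H=O(\log n)$ for which $\beta_H(\epsilon)<1/n$.

For part 2, let $p$ be the largest even integer at most $n^\eta$. Set

$$h=c\log n,\quad k=\lceil4h/\eta\rceil,\quad R=n^h,\quad W=n^{1-\eta},\quad\gamma=e^{-n^c},$$

$$\epsilon'=\epsilon/2,\qquad\xi=(\epsilon/2)^k/9,\qquad D=\lceil2\epsilon^{-2}\log(1/\xi)\rceil.$$

Then (a) holds and $k\le D=O(k)$. For large $n$ we have $\xi\ge\kappa\ge n^{-O(c)}$, $d=O(\log n)$ and $t=O(n^c)$.

For small $c$, it follows that $\Delta\le n^{O(c)-\eta}\le n^{-\eta/2}$. Hence $R\Delta^{k+1}\le n^{-h}\le\kappa$ for large $n$, which is (b). The left side of (c) is at least $n^{1-O(c)}$ and its right side is at most $n^{1-\eta+O(c)}$, so (c) holds too.

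A cartridge with $H\le h$ and $HP\le W$ has $P^H\le R$. By Lemma 5, it misses a fraction at least $\beta_k(\epsilon/2)-8\xi\ge\xi>0$. ∎

### A.7 Proof of Theorem 4

We use the Bernstein inequality of Borwein and Erdélyi [14]. If $f(s)=a_0+\sum_{j=1}^Pa_je^{\lambda_js}$ has real coefficients and exponents, then

$$|f'(s)|\le\frac{2P-1}{1-|s|}\max_{[-1,1]}|f|\qquad\text{for }|s|<1.\tag{5}$$

Fix an integer $K\ge2^{2/\eta}$ and let $M=\lceil1/\epsilon\rceil\ge3$. For large $D$, put $G=\{0,\dots,K-1\}^D$ and $\delta=1/(16MK^{2D})$. The queries are vectors $(x,1)$ of two kinds:

- *Matches* have $x\in G$ and label $1$.
- *Near misses* have $x=g+y$, where $g\in G$ and $\delta\le\|y\|_\infty\le1/M$, and label $-1$.

**The full cache.** Place a token with value $1$ at each $g\in G$, and tokens with value $-1$ at each $g\pm\delta e_i$. Then $n=(2D+1)K^D$. The token at $b$ has key $\Lambda(2b,-\|b\|^2)$, so its score is $\Lambda(\|x\|^2-\|x-b\|^2)$.

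For every query, some correct token is closer than every incorrect token by at least $\delta^2$ in squared distance. For a match, take $g$ itself. For a near miss with $|y_i|\ge\delta$, take $g+\mathrm{sign}(y_i)\delta e_i$. Choosing $\Lambda=\delta^{-2}\log(2n^2)$ proves part 1.

**Specialists.** We use the familiar random fingerprint for testing equality. Draw $a$ uniformly from $\{0,\dots,M-1\}^D$. For each integer $m\in[0,DMK]$, create slots centered at $b=m$ with value $1$ and at $b=m\pm\delta/2$ with value $-1$. Give the slot centered at $b$ the key $(2ba,-b^2)$. There are $O(\log n)$ slots, and the top slots are those centered nearest to $\langle a,x\rangle$.

Every match is retrieved. A near miss fails only if $\langle a,x\rangle$ is within $\delta/4$ of an integer. Choose $i$ with $|y_i|\ge\delta$ and fix the other coordinates of $a$. Changing $a_i$ shifts $\langle a,x\rangle$ modulo $1$ by $jy_i$ for some integer $1\le|j|<M$, and this shift is at distance at least $\delta$ from the integers. So at most one choice of $a_i$ fails. Each query fails with probability at most $1/M\le\epsilon$, and averaging over the workload proves part 2.

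**The lower bound.** Suppose a head with $P<(K/2)^D$ slots is within $1/2$ of every label. By pigeonhole, two distinct points of $G$ are congruent modulo $2$ and share a top slot. That slot is on top along the whole segment between them, whose midpoint $g$ lies in $G$.

Choose $w$ parallel to the segment with $\|w\|_\infty=1/M$. The points $g+sw$, $|s|\le1$, lie on the segment. They give a match at $s=0$ and near misses for $s_0\le|s|\le1$, where $s_0=M\delta\le1/(16P^2)$.

Divide the numerator and denominator of attention by the unnormalized weight of the shared top slot. The denominator now lies in $[1,P]$, and the numerator $f(s)$ has the form required in (5). Accuracy gives

$$f(0)\ge\tfrac12,\qquad-\tfrac32P\le f(s)\le-\tfrac12\quad\text{for }s_0\le|s|\le1.$$

Let $B=\max_{[-1,1]}|f|$. By (5), $|f'|\le4PB$ on $[-s_0,s_0]$. Therefore

$$B\le\tfrac32P+4PBs_0\le\tfrac32P+\tfrac14B,$$

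so $B\le2P$. But then $1\le f(0)-f(s_0)\le8P^2s_0\le\frac12$, a contradiction.

Hence $P\ge(K/2)^D\ge K^{(1-\eta/2)D}\ge n^{1-\eta}$ for large $D$. ∎
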